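# Collaborative Learning with a Drone Slower than Its Devices: Sharp Speed Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies collaborative learning orchestrated by a drone that may be slower than the devices it serves. The devices move in a disc of radius $R$, at up to $\beta$ times the drone's top speed $v$, along arbitrary routes that do not react to the drone. The drone sees their present positions exactly, may randomize, and can exchange models only within range $r$. The optimal worst-case expected time to reach a device is shown to be $\Theta\big((R/v)\ln^n(R/r)\big)$ for $\beta_n<\beta<\beta_{n+1}$, with constants depending only on $\beta$. The thresholds are $\beta_0=0$, $\beta_1=3$, and then $\beta_{n+1}=\beta_n\sqrt{(\beta_n^2+3)/(\beta_n^2-1)}$. The drone can meet a device exactly in bounded expected time if $\beta<3$, and cannot if $\beta>3$. For $N\ge2$ devices with smooth strongly convex losses of condition number $\kappa\ge N$, the optimal time for zero-respecting algorithms to reach relative error $\varepsilon$ is the contact time multiplied by $\Theta(\sqrt{N\kappa}\ln(1/\varepsilon))$, provided that $\beta>1$, the range is short, and $\varepsilon\le\kappa^{-2}$. The exact order at the thresholds themselves is left open.

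## I. Introduction

A drone that aggregates models can learn only from the devices it can hear. Mashhadi et al. [1] quantify this by relating the training loss to packet error rates, and hence to the drone's trajectory. For moving devices, they optimize the trajectory over a whole horizon. They also give a round-by-round velocity rule, clipped at the speed limit, and examine the effect of that limit numerically. Their work raises a basic question: how fast must the drone be, relative to the devices, when it does not know where they will go next?

Optimization theory tells us how many exchanges are needed [2], [3], and what happens when they follow a Markov chain [4]. The time to obtain one exchange with a moving device is a pursuit problem. Besicovitch showed that an evader as fast as its pursuer can avoid exact capture in a disc forever (see [5]). At equal speeds, capture is possible if the evader's curvature is bounded [6], and the time to come within a given distance is estimated in [7]. A slightly faster evader escapes even countably many pursuers [8]. These evaders watch the pursuer, whereas a vehicle collecting data has no reason to react to the drone. When neither party sees the other, the search takes time of order $R^2/(rv)$ [9].

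The work closest to our setting is on selective prediction [10], [11]. There, the mean of an arbitrary bounded sequence is predicted over one randomly chosen window. A rendezvous requires more, because the drone must be well placed at about $\ln(R/r)$ nested scales around the same instant. We know of no earlier determination of the contact time for a seeing pursuer and a faster, non-reacting target.

Our contributions, under the assumptions of Section III, are as follows.

- We determine the contact time up to constants for every speed ratio outside an explicit discrete set. It is an integer power of $\ln(R/r)$, and the power rises by one at each of the ratios $3,\ 3.674\ldots,\ 4.221\ldots$, and so on.
- We show that the critical speed ratio for an exact rendezvous in bounded expected time is $3$. For deterministic policies it is $1$.
- For the same speed ratios above $1$, we determine the optimal training time of zero-respecting algorithms at short range and high accuracy, when $\kappa\ge N$.

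The proofs draw on several known ideas. The upper bound uses quantitative differentiation [12], [13], random grids in the manner of [14], and F. Riesz's rising sun lemma. The lower bound uses Cauchy-type random motion, as in the hunter and rabbit game [15], and successive perpendicular corrugations reminiscent of [16]. The hard losses are Nesterov's chain quadratics, split between devices as in [3], [17].

Section II describes the model, and Section III gives the theorems and the policy. Section IV evaluates the thresholds and compares baselines. Section V concludes, and the Appendix contains the proofs.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $|Q|$ is the length of an interval, and $\#$ denotes cardinality. The positive constants $c,C$ depend only on $\beta$ and may change between occurrences.

## II. System Model

There are $N$ devices in a planar disc of radius $R$. Device $i$ has a local loss $F_i$, computed from its own, possibly noisy, samples. We take equal dataset sizes, so the global loss is $F=\frac1N\sum_iF_i$, with minimizer $w^*$. Devices communicate only with the drone, whose horizontal position $p(t)$ starts at the center of the disc.

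In [1], the probability of receiving a packet decays exponentially in a power of the distance. We idealize this by a hard range. A *contact* occurs when a device is within horizontal distance $r$, and exchanges are possible exactly then. As in [1], computation and transmission times are negligible compared with travel time. We assume $r\le R/3$ and write
$$K=\ln(R/r).$$

The *contact time* $T_{\rm c}(\beta,r)$ is the expected time to first contact with a given device, for the best policy on its worst route.

The *training time* $T_{\rm tr}$ is the least worst-case expected duration of a policy and learning algorithm whose output $\hat w$, held by the drone, satisfies
$$\mathbb E F(\hat w)-F(w^*)\le\varepsilon\,\big(F(0)-F(w^*)\big)$$
for all admissible routes and losses.

## III. Trajectory Optimization

We use the following assumptions. The last is needed only for training.

I) Each route stays in the disc and has speed at most $\beta v$, where $\beta>0$. Routes are otherwise arbitrary, but do not depend on the drone's random choices.

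II) The drone has speed at most $v$, knows $R,r,\beta$, and may randomize. It sees all device positions up to the present and receives no other information about the routes.

III) Each $F_i$ is $\mu$-strongly convex on $\ell_2$ with $L$-Lipschitz gradient, and $\kappa=L/\mu$. Algorithms are *zero-respecting* in the following sense. Each party holds a set of coordinates, initially empty, and can form any vector supported on that set. Device $i$ can add the support of $\nabla F_i(w)$ for any $w$ it can form, as often as it likes. An exchange merges the sets of the drone and the device.

Define
$$\Psi(y)=\begin{cases}9,&y\le3,\\ y+4+\dfrac4{y-1},&y\ge3,\end{cases}\qquad\beta_0=0,\qquad\beta_{n+1}=\sqrt{\Psi(\beta_n^2)}.\tag{1}$$
The function $\Psi$ is nondecreasing and $1$-Lipschitz.

**Theorem 1.** *Under I) and II), the following hold for every integer $n\ge0$.*

1. *If $\beta_n<\beta<\beta_{n+1}$ and $r>0$, then*
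$$c\,\frac RvK^n\le T_{\rm c}(\beta,r)\le C\,\frac RvK^n.$$
*The upper bound needs only $\beta<\beta_{n+1}$, and the lower bound only $\beta>\beta_n$.*
2. *If $\beta<3$, then $T_{\rm c}(\beta,0)\le CR/v$. If $\beta>3$, then $T_{\rm c}(\beta,0)=\infty$.*

*Proof.* See Appendices A and B. ∎

**Theorem 2.** *Assume I)–III) and $\max\{1,\beta_n\}<\beta<\beta_{n+1}$. There is $a=a(\beta)>0$ such that, if $r>0$, $2\le N\le\min\{\kappa,(R/r)^a\}$ and $0<\varepsilon\le\kappa^{-2}$, then*
$$c\,\frac RvK^n\sqrt{N\kappa}\,\ln\frac1\varepsilon\ \le\ T_{\rm tr}\ \le\ C\,\frac RvK^n\sqrt{N\kappa}\,\ln\frac1\varepsilon.$$

*Proof.* See Appendix C. ∎

### A. Origin of the thresholds

This subsection is an informal guide. Take $v=1$. A device moving straight at speed $s>1$ can be intercepted only from a cone of half-angle $\arcsin(1/s)$ ahead of it.

Suppose the device suddenly adds a sideways velocity $\pm h$. The old and new cones are disjoint exactly when $h>2s/\sqrt{s^2-1}$. The squared speed must then exceed $s^2+4s^2/(s^2-1)$, whose minimum is $9$, attained at $s=\sqrt3$.

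If the cones overlap, the drone can approach through the overlap and react when it sees the turn. If they are disjoint, it must guess at which of roughly $K$ distance scales the turn will come. Each forced guess costs the drone a factor $K$, and raises the device's squared speed from $y$ to $\Psi(y)$. The main work in the upper bound is to show that no route can force guesses more cheaply.

### B. Trajectory design for moving devices

Let $n$ be the least integer with $\beta<\beta_{n+1}$. Fix $\delta\in(0,1)$ with $\beta^2<\beta_{n+1}^2-7(n+1)\delta$, and set
$$\sigma=\delta/54,\qquad G=\beta+5,\qquad\Lambda=(2\beta+9)/\sigma.\tag{2}$$
Let $b=2^m\ge2\Lambda$ be a large constant, chosen in Appendix A. Use units in which $v=1$ and $R=1/b$.

Let $k_*\ge1$ be the least integer with $(1+\beta)\Lambda b^{-k_*}\le r$, so that $k_*\le CK$. Put $\gamma=1/(2k_*)$ if $n\ge1$, and $\gamma=0$ if $n=0$.

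The drone narrows down the meeting time through nested intervals called *cells*. A cell $Q=(e_Q-\ell,e_Q]$ has $b$ children of equal length, and its *decision time* is $t_Q=e_Q-\Lambda\ell$. Below, $x(t)$ is the position of the device.

> **Algorithm 1: One contact attempt, on the time interval $[-2\Lambda,2]$**
>
> **Initialize.** Draw $\xi$ uniformly from $[0,1]$ and $\ell_0$ uniformly from $\{1,\frac12,\dots,2^{1-m}\}$. Select $Q=(\xi,\xi+\ell_0]$ and wait at the center until $t_Q$.
>
> **Repeat $k_*$ times,** with $Q$ the selected cell, $\ell=|Q|$ and $\ell'=\ell/b$. With probability $\gamma$, *guess* immediately. Otherwise:
>
> 1. Let $\tilde x$ be the affine map that agrees with $x$ at $t_Q-\Lambda\ell$ and $t_Q$.
> 2. Draw $S$ uniformly from $Q$ and $q$ uniformly from the disc $\|q\|\le1-\sigma$. Let $Q_S$ be the child containing $S$, and let $P(t)=\tilde x(S)+(t-S)q$.
> 3. Fly to $P(e_Q-2\ell)$, and follow $P$ from time $e_Q-2\ell$.
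> 4. *Guess* at the first $t\in[e_Q-2\ell,t_{Q_S})$ with $\|x(t)-\tilde x(t)\|\ge\ell'$. If there is no such time, select $Q_S$ at $t_{Q_S}$.
>
> **Guess.** Draw a uniform child $Q'$ and a uniform point in the disc of radius $(\beta\Lambda+1)\ell$ about $x(t_Q)$. Fly toward that point at full speed, waiting if it is reached, and select $Q'$ at $t_{Q'}$.
>
> Abandon the attempt if an instruction cannot be carried out in time.

After each attempt the drone returns to the center and tries again with fresh randomness. In the original units, an attempt and its return fit in a time slot of length $CR/v$.

## IV. Numerical Values and Analysis

Table I evaluates (1). Since $\beta_n^2=4n+O(\ln n)$, the exponent in both theorems is $\beta^2/4+O(\ln\beta)$ for large $\beta$.

**Table I. Speed thresholds.**

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\beta_n$ | 3 | 3.674 | 4.221 | 4.697 | 5.123 | 5.514 |

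Three baselines show the separate roles of foresight, observation and randomness.

- **Known routes.** A drone that knows the route meets the device by time $R/v$, by flying to $x(R/v)$. Foresight therefore improves the contact time by only a constant factor when $\beta<3$, and by a factor of order $K^n$ between later thresholds.
- **Unobserved devices.** A blind drone needs time of order $R^2/(rv)$ [9]. For every fixed $\beta$, observing positions replaces the factor $R/r$ by a power of its logarithm.
- **Deterministic feedback.** For $\beta\ge1$ and $r=0$, every deterministic policy fails forever on some route, because Besicovitch's evasion can be computed against it in advance [5, Sec. 2]. This includes any causal implementation of the clipped velocity rule of [1]. For $\beta<1$, direct pursuit succeeds.

The theorems give scaling laws. The constants in the proofs are very large and worsen near the thresholds, and we do not propose Algorithm 1 as a practical controller. The model also has no acceleration limits or position errors.

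## V. Conclusions

We have found how a speed disadvantage affects drone-orchestrated learning, for a hard-range link and observed devices that do not react to the drone. A randomized drone tolerates any speed ratio below three, however short its range. Beyond three, each threshold in (1) costs one more factor of $\ln(R/r)$. At $\beta=\beta_n$ with $n\ge1$, Theorem 1 places the contact time between the orders $K^{n-1}$ and $K^n$, and the exact order remains open.

## Appendix

### A. Upper bounds in Theorem 1

Use the units and constants of Section III-B. Fix the route $x$, and extend it by constants outside $[-2\Lambda,2]$. Let $u_Q$ be its mean velocity over a cell $Q$. For the analysis only, let $T$ be uniform in the initial cell. Then $T$ has density at most $1$ on $[0,2]$.

Call $(t,\tau)$ *$\eta$-flat* if $x$ is within $\eta\tau$ of an affine map on $[t-2\Lambda\tau,t+2\Lambda\tau]$. Let $\mathcal N_\eta(t)$ be the set of $\tau\in\{1,\frac12,\frac14,\dots\}$ for which $(t,\tau)$ is not $\eta$-flat. The first lemma is standard [12], [13].

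**Lemma 1.** *We have $\int_0^2\#\mathcal N_\eta(t)\,dt\le C_\eta$, where $C_\eta$ depends only on $\beta,\Lambda,\eta$.*

*Proof.* By the one-third trick, the window of $(t,\tau)$ lies in an interval $J$ from one of two fixed dyadic grids, with $12\Lambda\tau<|J|\le24\Lambda\tau$. If $(t,\tau)$ is not flat, then $x$ deviates from its chord on $J$ by more than $\eta'|J|$, where $\eta'=\eta/(24\Lambda)$.

Choose an integer $g\ge1$ with $2\beta2^{-g}\le\eta'/2$. Some dyadic subinterval $g$ levels below $J$ must have mean velocity more than $\eta'/2$ away from that of $J$.

Let $W_j$ be the average of $x'$ over the intervals of level $j$. If $J$ has level $j$, then $\int_J\|W_{j+g}-W_j\|^2\ge2^{-g}(\eta'/2)^2|J|$. By orthogonality of martingale differences,
$$\sum_j\int\|W_{j+g}-W_j\|^2\le g\int\|x'\|^2\le g\beta^2(2\Lambda+2).$$
So these intervals $J$ have bounded total length. Each accounts for one value of $\tau$, and only for $t\in J$. ∎

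Consider a step from a cell $Q$ to a child $Q'$, and write $u=u_Q$. A *block velocity* is the mean velocity over a run of consecutive children of $Q$ ending with $Q'$. The step is

- *backward* if some block velocity $z$ has $u\cdot(z-u)<-\delta$;
- *forward* if some block velocity $z$ has $\|z\|^2>\Psi(\|u\|^2)-5\delta$;
- *safe* if it is neither.

Set $\lambda=2$ if $\|u\|^2\le3$, and $\lambda=(\|u\|^2+1)/(\|u\|^2-1)$ otherwise. Then $\lambda\in[1,2]$, and expansion gives
$$\|z-\lambda u\|^2-(1+\lambda)^2=\|z\|^2-\Psi(\|u\|^2)-2\lambda\,u\cdot(z-u).$$
For a safe step the right side is at most $-\delta$. Every block velocity of a safe step therefore satisfies
$$\|z-\lambda u\|\le(1+\lambda)(1-3\sigma).\tag{3}$$

**Lemma 2.** *There is $\rho>0$, independent of $b$, $k_*$, the route and the initial cell, such that with probability at least $3\rho$, at most $n$ of the first $k_*$ steps toward $T$ are unsafe.*

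*Proof.* We use the discrete rising sun lemma. Given reals $a_1,\dots,a_b$, let $Z$ be the set of $i$ at which some block with positive sum ends. Then
$$\sum_{i\in Z}a_i\ge0.\tag{4}$$
To see this, take the shortest positive block ending at $\max Z$. All its initial parts have positive sum, so it lies in $Z$. Remove it and repeat.

Let $u_1,\dots,u_b$ be the children's mean velocities, whose average is $u$. Apply (4) with $a_i=-u\cdot(u_i-u)-\delta$, so that $Z$ consists of the backward steps. For the convex function $f(u)=\exp(\|u\|^2/2\delta)$,
$$\sum_{i\notin Z}f(u_i)\ge f(u)\sum_{i\notin Z}\Big(1+\frac{u\cdot(u_i-u)}\delta\Big)\ge b\,f(u).$$
Thus $f(u_Q)$ along the cells containing $T$, set to zero after a backward step, is a submartingale.

Start a *phase* at a cell with $\|u_Q\|^2=y$. Call a later cell *slow* if its squared mean speed is below $y-\delta$, and *fast* if it is at least $\Psi(y)-7\delta$. Stop after an unsafe step, or on reaching a slow cell, a fast cell, or generation $k_*$. The phase *succeeds* if it ends in a fast cell, or reaches generation $k_*$ by safe steps.

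At a slow cell, $f$ has dropped by a factor of at least $e^{1/2}$. Also $1\le f\le e^{\beta^2/2\delta}$. By optional stopping, with probability at least $(1-e^{-1/2})e^{-\beta^2/2\delta}$ the last step is not backward and the last cell is not slow. In that event, the phase succeeds or its last step is forward.

Now consider any cell from which the phase continues. Its squared mean speed is at least $y-\delta$. By convexity, each forward child ends a block on which $a_i=\|u_i\|^2-\Psi(y)+6\delta$ has positive sum. We have $a_i+\delta\le\beta^2$ for fast children, and $a_i+\delta<0$ for the others. Hence (4) gives
$$\delta\cdot\#\{\text{forward children}\}\le\beta^2\cdot\#\{\text{fast children}\}.$$
Ending with a forward step is therefore at most $\beta^2/\delta$ times as likely as ending in a fast cell. The phase succeeds with probability at least
$$\rho_1=(1-e^{-1/2})\,e^{-\beta^2/2\delta}/(1+\beta^2/\delta).$$

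Start a new phase whenever one ends in a fast cell. Each such phase contains at most one unsafe step. After $j$ of them, the squared mean speed is at least $\beta_j^2-7j\delta$, since $\Psi$ is nondecreasing and $1$-Lipschitz. The choice of $\delta$ forces $j\le n$. Take $3\rho=\rho_1^{n+1}$. ∎

Put $\eta_1=\sigma/16$. Call $T$ *regular* if $[T-2\tau,T+2\tau]\subset Q$ whenever $\tau\in\mathcal N_{\eta_1}(T)$ and $Q\ni T$ is a cell with $|Q|\ge\tau$. In particular, if $T$ is regular, then $(T,|Q|)$ is $\eta_1$-flat for every cell $Q\ni T$.

Given $\ell_0$, the pair $(T,T-\xi)$ has density at most $1/\ell_0$ on $[0,2]\times(0,\ell_0]$. For given $T$ and $\tau$, only the smallest cell length $\ell\ge\tau$ matters, and the condition fails for at most a fraction $4\tau/\ell$ of the values of $T-\xi$. As $\ell_0$ ranges over its $m$ values, $\ell/\tau$ equals each power of two at most once. Lemma 1 gives
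$$\Pr(T\text{ is not regular})\le8C_{\eta_1}/m.$$
Fix $m$ so that this is at most $\rho$ and $b\ge2\Lambda$. This is possible because neither $\rho$ nor $C_{\eta_1}$ depends on $b$. Then set $\eta_2=1/(5b)$.

Say that the drone is *locked* on $Q$ if it selects $Q$ and
$$\|p(t_Q)-x(e_Q)\|\le(\Lambda-G)|Q|.$$
It is locked on the initial cell, since $R\le\ell_0$. A lock in generation $k_*$ is a contact, since then $\|p(t_Q)-x(t_Q)\|\le(1+\beta)\Lambda|Q|\le r$.

**Lemma 3.** *There is $c_1=c_1(\beta)\in(0,1)$ with the following property. Let $T$ be regular, and let $Q\supset Q'$ be consecutive cells containing it. Given any history with a lock on $Q$, the probability of a lock on $Q'$ is at least*

- *(a) $\gamma c_1/b$ in all cases;*
- *(b) $(1-\gamma)/b$ if $(T,|Q|)$ is $\eta_2$-flat;*
- *(c) $c_1/b$ if the step is safe.*

*Proof.* Write $e,e'$ for the right endpoints of $Q,Q'$, write $u=u_Q$, and let $\tilde u$ be the velocity of $\tilde x$. We repeatedly use one fact about extrapolation: an affine map of norm at most $d$ at $t-\Delta$ and $t$ has norm at most $3d$ on $[t-\Delta,t+\Delta]$. It shows that if $(T,\ell)$ is $\eta$-flat, then
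$$\|x-\tilde x\|\le4\eta\ell\quad\text{on }[t_Q,e].\tag{5}$$
By regularity this holds with $\eta=\eta_1$. Hence $\|\tilde u-u\|\le8\eta_1$ and $\|P(e-2\ell)-x(e)\|\le(\beta+3)\ell$. The drone starts within $(\Lambda-2)\ell$ of $P(e-2\ell)$, so Step 3 is feasible.

Suppose a guess is made at a time $t\le t_{Q'}$ with
$$\|p(t)-x(e')\|\le e'-t-(G+2)\ell'.\tag{6}$$
It locks on $Q'$ if it picks $Q'$ and a point within $\ell'$ of $x(e')$. This has probability $c_2=b^{-3}(\beta\Lambda+1)^{-2}$. Set $c_1=\sigma^2c_2/8$.

At $t=t_Q$, the left side of (6) is at most $(\Lambda-5)\ell$, while $e'-t\ge(\Lambda-1)\ell$. So (6) holds, which proves (a).

Let $t_0$ be the first time in $[e-2\ell,e]$ with $\|x-\tilde x\|\ge\ell'$, or $\infty$ if there is none. It does not depend on $S$ or $q$.

*Case 1: $t_0\ge t_{Q'}$.* Then $\|x-\tilde x\|\le\ell'$ on $[e'-2\Lambda\ell',e'-\Lambda\ell']$. Flatness of $(T,\ell')$ and extrapolation give $\|x(e')-\tilde x(e')\|\le4\ell'$. For every $S\in Q'$ and every $q$,
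$$\|P(t_{Q'})-x(e')\|\le\big(\beta+4+(1-\sigma)\Lambda\big)\ell'=(\Lambda-G)\ell'.$$
The lock thus has probability at least $(1-\gamma)/b\ge c_1/b$. By (5), this case applies under the hypothesis of (b).

*Case 2: $t_0<t_{Q'}$ and the step is safe.* Put $\Delta=e'-t_0>\Lambda\ell'$ and $\tilde z=(x(e')-\tilde x(t_0))/\Delta$. We claim that some $\lambda\in[1,2]$ satisfies
$$t_0+\lambda\Delta\in Q,\qquad\|\tilde z-\lambda\tilde u\|\le(1+\lambda)(1-2\sigma).\tag{7}$$
The value $\lambda=1$ works whenever $\|x(e')-\tilde x(e')\|\le\Delta$. By (5), this covers $\Delta\ge\ell/2$.

Otherwise, choose a power of two $\tau\in[\Delta,2\Delta)$, so that $\tau<\ell$. Since $t_0-\Delta>e-2\ell$, we have $\|x-\tilde x\|\le\ell'$ on $[t_0-\Delta,t_0]$. If $(T,\tau)$ is $\eta_1$-flat, extrapolation gives $\|x(e')-\tilde x(e')\|\le3\ell'+4\eta_1\tau\le\Delta$, and again $\lambda=1$ works.

If $(T,\tau)$ is not $\eta_1$-flat, regularity gives $[t_0,t_0+2\Delta]\subset Q$. Let $z$ be the velocity of the block that starts with the child containing $t_0$. Then $\|\tilde z-z\|\le(2\beta+1)\ell'/\Delta\le\sigma$. Since also $2\|\tilde u-u\|\le\sigma$, (3) implies (7). This proves the claim.

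Set $S^*=t_0+\lambda\Delta$ and $q^*=(\lambda\tilde u-\tilde z)/(1+\lambda)$, so that $\|q^*\|\le1-2\sigma$. We have
$$P(t_0)-x(e')=(S-t_0)(\tilde u-q)-\Delta\tilde z,$$
which equals $\Delta q^*$ at $(S^*,q^*)$.

With probability at least $(1-\gamma)\sigma^2/(4b)$, there is no immediate guess, $S$ lies in the child containing $S^*$, and $\|q-q^*\|\le\sigma/2$. That child is not earlier than $Q'$, so the drone guesses at $t_0$. Moreover,
$$\|P(t_0)-x(e')\|\le(1-\sigma)\Delta+(\beta+1)\ell'\le\Delta-(G+2)\ell'.$$
This is (6), and (c) follows. ∎

By Lemma 1 and Markov's inequality, there is a constant $C_3$ with $\Pr(\#\mathcal N_{\eta_2}(T)>C_3)\le\rho$. Call $T$ *good* if it is regular, has at most $n$ unsafe steps, and satisfies $\#\mathcal N_{\eta_2}(T)\le C_3$. Then $T$ is good with probability at least $\rho$.

Fix the initial cell, and take a cell of generation $k_*$ that contains a good point. By Lemma 3, the drone locks on it and on all its ancestors with probability at least
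$$b^{-k_*}(1-\gamma)^{k_*}c_1^{C_3}\gamma^n\qquad(\text{with }0^0=1).$$
These events are disjoint for distinct cells. Summing over cells and averaging over the initial cell, one attempt succeeds with probability at least $\frac12\rho c_1^{C_3}\gamma^n\ge cK^{-n}$. This holds for every route, so repetition gives $T_{\rm c}\le C(R/v)K^n$.

If $\beta<3$, then $\gamma=0$ and the steps do not depend on $r$. Run the loop without end. The events "locked in generations $0,\dots,k$" decrease with $k$ and have probability at least $c$, so their intersection does too. On it, the decision times increase to a finite limit at which $p=x$. Hence $T_{\rm c}(\beta,0)\le CR/v$. ∎

### B. Lower bounds in Theorem 1

Take $v=1$. We first construct a motion that costs the drone one logarithmic factor. It consists of straight *legs*, whose starting times we call *epochs*.

**Lemma 4.** *Let $s>1$ and $h>2s/\sqrt{s^2-1}$. There are $A,B$, depending only on $s,h$, such that the following holds for all large $M$. A device moves in independent legs. Each has velocity $(s,\pm h)$, with a fair sign, and an independent duration with density*
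$$Z^{-1}(\ln D)^AD^{-2},\qquad1\le D\le M,$$
*where $Z$ is the normalizing constant. Suppose the drone starts at distance at least $\sqrt M$, and its history up to the end of each leg is independent of later legs. Then it ever comes within distance $1$ with probability at most $4B/\ln M$.*

*Proof.* Let $y$ be the drone's position relative to the device. If the device keeps velocity $z$, their distance stays at least
$$m_z(y)=\inf_{t\ge0}\big(\|y-tz\|-t\big).$$
For $\|z\|>1$, this function is continuous and positively homogeneous. It is positive outside the closed cone of half-angle $\arcsin(1/\|z\|)$ about $z$.

Put $s'=\sqrt{s^2+h^2}$, $\alpha=\arcsin(1/s)$ and $\phi=\arctan(h/s)$. The hypothesis gives
$$s'\sin(\phi-\alpha)=h\cos\alpha-1>1.$$
We can therefore choose a cone $\mathcal C$ about $(1,0)$ with half-angle strictly between $\alpha$ and $\phi-\arcsin(1/s')$. By compactness, there is $c_0\in(0,1)$ with
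$$m_{(s,\pm h)}(y)\ge c_0\|y\|\ \ (y\in\mathcal C),\qquad m_{(s,0)}(y)\ge c_0\|y\|\ \ (y\notin\mathcal C).\tag{8}$$

Set $C_1=(s'+1)/c_0$, $C_2=1+2/(s-1)$ and $A=32C_1C_2$. Write $g(y)=\ln\min\{\|y\|,\sqrt M\}$. Consider an epoch with $d=\|y\|\ge d_0$, where $d_0$ is a large constant. We use the bound $\int_t^\infty(\ln D)^AD^{-2}\,dD\le2(\ln t)^A/t$, valid for $\ln t\ge2A$.

*Outside the cone.* The first coordinate shows that distance $1$ can be reached only within time $t_1=C_2d$. By (8), it also requires the device to move sideways by at least $c_0d/2$.

Let $\bar D=\min\{D,t_1\}$ and $t_2=\min\{t_1,M\}$. Then
$$\mathbb E\bar D\ge\frac{(\ln t_2)^{A+1}}{(A+1)Z},\qquad\mathbb E\bar D^2\le\frac{3t_2(\ln t_2)^A}Z.$$
By Wald's identity, the expected number of legs started before $t_1$ is at most $2t_1/\mathbb E\bar D$. The sideways displacement is at most $h$ times the largest absolute partial sum of $\pm\bar D$ over these legs. The maximal inequality for this martingale bounds the probability of reaching distance $1$ by
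$$\frac{4h^2}{c_0^2d^2}\cdot\frac{2t_1\,\mathbb E\bar D^2}{\mathbb E\bar D}\le\frac B{g(y)},\tag{9}$$
for a constant $B$, which we take to be at least $\ln d_0$.

*Inside the cone.* Define $U(y)=2B/g(y)$ on $\mathcal C$ and $U(y)=B/g(y)$ off it. Let $y\in\mathcal C$, and let $y'$ be the relative position at the next epoch. By (8), the distance stays at least $c_0d>1$ during the leg. We show that $\mathbb EU(y')\le U(y)$.

This is immediate if $c_0d\ge\sqrt M$. Otherwise $g(y)\ge\frac12\ln d$. Since $\|y'\|\ge\max\{c_0d,\ d-(s'+1)D\}$, we have $g(y)-g(y')\le C_1\min\{D,d\}/d$. Hence
$$U(y')\le U(y)\Big(1+\frac{4C_1\min\{D,d\}}{d\ln d}\Big).$$
If $D\ge C_2d$, the first coordinate of $y'$ is at most $-d$, so $U(y')\le U(y)/2$. For large $d_0$ and $M$,
$$\mathbb E\min\{D,d\}\le\frac{2(\ln d)^{A+1}}{(A+1)Z},\qquad\Pr(D\ge C_2d)\ge\frac{(\ln d)^A}{2C_2dZ}.$$
Therefore
$$\frac{\mathbb EU(y')}{U(y)}\le1+\frac{(\ln d)^A}{dZ}\Big(\frac{8C_1}{A+1}-\frac1{4C_2}\Big)\le1.$$

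Stop at the first epoch with $y\notin\mathcal C$ or $\|y\|<d_0$. Distance $1$ has not been reached by then. The conditional probability of reaching it later is at most $U(y)$, either by (9) or because $U(y)\ge1$. Optional stopping bounds the total probability by the initial value of $U$, which is at most $4B/\ln M$. ∎

**The hard routes.** Let $n\ge1$, $\beta>\beta_n$ and $R=1$, and let $r$ be small. Put $s_0=\sqrt3$. By (1) and continuity, we can choose
$$h_j>\frac{2s_{j-1}}{\sqrt{s_{j-1}^2-1}},\qquad s_j^2=s_{j-1}^2+h_j^2\qquad(1\le j\le n),$$
with $s_n\le\beta$. Define the scales
$$r_j=r^{28^{j-n}}\ \ (0\le j\le n),\qquad\tau_0=1,\qquad\tau_j=r_{j-1}^7\ \ (1\le j\le n).$$
Thus $r_n=r$, and $r_j=\tau_j^4$ for $j\ge1$.

We construct routes for any $N\le r_0^{-1/2}$. Device $i$ sits at $x(t)+(0,i/(4N))$. The reference point $x$ starts at $(\frac12,0)$ and moves in *passes*.

In pass $k$, let $x_0$ be the straight track from the current position toward $((-1)^k/2,0)$, with velocity $V_0$ of norm $s_0$. The pass ends when this track has covered a uniformly random fraction in $[0.9,1]$ of the way.

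Each pass uses fresh independent *layers* $1,\dots,n$. Layer $j$ is the sign process $\chi_j(t)$ of Lemma 4 with parameters $s_{j-1},h_j$ and $M=1/r_{j-1}$, with time scaled by $\tau_j$. Its durations lie in $[\tau_j,r_{j-1}^6]$ and have density at most $C/\tau_j$. With $\perp$ denoting rotation by a right angle, set
$$V_j=V_{j-1}+\chi_j\frac{h_j}{s_{j-1}}V_{j-1}^\perp,\qquad\text{so that }\|V_j\|=s_j.$$
Let $x_j$ have velocity $V_j$ and the same starting point as $x_0$. The point $x$ follows $x_n$. If $\|x_n-x_0\|$ reaches $r_0$, then $x$ moves with velocity $V_0$ for the rest of the pass.

By induction, every pass ends within $1/8$ of its aim point and lasts between $0.45$ and $0.65$. The first coordinate of $V_0$ has absolute value at least $3/2$. All devices stay in the disc.

It follows that two times in one pass at which the drone is within $2r_0$ of some device's straight track differ by at most $8r_0$. Since $1/(4N)>30r_0$, both times concern the same device. Thus:

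> $(*)$ In each pass, the drone comes within $2r_0$ of at most one device's straight track. In particular, it contacts at most one device.

**Lemma 5.** *The probability of a contact in a pass is at most $CK^{-n}$. For every pass after the first, this holds conditionally on the history up to the start of the preceding pass.*

*Proof.* Fix the drone's random choices.

*Start of the pass.* Condition on the layers of the preceding pass, and imagine that pass lasting as long as possible. By causality, the real and imagined motions agree until the real end. In the imagined motion, the drone is within $r_0$ of a device for total time at most $8r_0$. The real duration has bounded density, so the present pass starts within $r_0$ of a device with probability at most $Cr_0$. The first pass never starts this way.

From now on, condition on a start farther than $r_0$ from all devices, and on the duration of the present pass. Fix a device and add its offset to each $x_j$. The epochs of layers $1,\dots,j$ cut the pass into at most $2/\tau_j$ *pieces of $x_j$*, on each of which $x_j$ is straight. Let $Y_j$ count the pieces on which the drone comes within $r_j$ of $x_j$.

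*Drift.* Let $\mathcal E_j$ be the event $\sup\|x_j-x_{j-1}\|>r_{j-1}/4$. Given the coarser layers and the durations of layer $j$, the increments of $x_j-x_{j-1}$ over its legs are independent and symmetric. Their total variance is at most $Cr_{j-1}^6$, and each has norm at most $Cr_{j-1}^6$ throughout its leg. Kolmogorov's inequality gives
$$\Pr(\mathcal E_j)\le Cr_{j-1}^4.\tag{10}$$
In particular, the device follows $x_n$ throughout the pass except with probability $Cr_0$.

*Starts of pieces.* Call a piece of $x_j$ *exposed* if $\|p-x_j\|\le r_j$ at its start. The first piece is not exposed. Every other piece starts at the end of a leg in some layer $i\le j$.

Fix such a leg, and condition on its sign, the earlier legs of its layer, and all other layers. Imagine the leg lasting as long as possible. Since $s_j\ge\sqrt3$, the imagined drone spends time at most $3r_j$ per piece within $r_j$ of $x_j$. The real end of the leg falls at such a time with probability at most $Cr_j/\tau_j^2$. Summing over legs gives, for $j\ge1$,
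$$\mathbb E\,\#\{\text{exposed pieces of }x_j\}\le Cr_j/\tau_j^3=C\tau_j\le Cr_0.\tag{11}$$

*One layer.* Condition on all layers except $j$, and let $I$ be a piece of $x_{j-1}$. Let $\zeta$ be the first epoch of layer $j$ in $I$ with $\|p-x_j\|\le r_{j-1}/2$. Call $I$ *approached* if $\zeta$ exists and the distance at $\zeta$ is at least $r_{j-1}/4$.

On $I$, the path $x_j$ is a rotated and scaled copy of the walk in Lemma 4, and $r_{j-1}/4\ge\tau_j\sqrt M$. Apply that lemma from $\zeta$, freezing the drone at the end of $I$. Given that $I$ is approached, the drone subsequently comes within $r_j\le\tau_j$ of $x_j$ during $I$ with probability at most $C/\ln(1/r_{j-1})\le C/K$.

We combine this with three observations.

- Outside $\mathcal E_j$, every approached piece is counted in $Y_{j-1}$.
- Outside $\mathcal E_j$, an unexposed piece must be approached before the drone can come within $r_j$ of $x_j$ on it. The distance starts above $3r_{j-1}/4$ and changes by at most $Cr_{j-1}^6$ during each leg.
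- Each $I$ contributes at most two to $Y_j$. The component of $V_j$ along $V_{j-1}$ is $s_{j-1}\ge\sqrt3$, so all times in $I$ with $\|p-x_j\|\le r_j$ are within $3r_j<\tau_j$ of one another.

With (10) and (11), these give
$$\mathbb EY_j\le\frac CK\,\mathbb EY_{j-1}+Cr_0\qquad(1\le j\le n).$$
The chosen device is therefore contacted with probability at most $CK^{-n}\mathbb EY_0+Cr_0$. By $(*)$, the variables $Y_0$ sum to at most one over the devices. The total probability is at most $CK^{-n}+CNr_0\le CK^{-n}$, because $Nr_0\le r_0^{1/2}=e^{-cK}$. ∎

Let $t_{\rm end}$ be any stopping time of the drone, and let $H$ count the passes with a contact by that time. A pass can count only if the drone had not stopped before the preceding pass began. Passes last at least $0.45$, so Lemma 5 gives
$$\mathbb EH\le CK^{-n}\,(1+\mathbb E\,t_{\rm end}).\tag{12}$$

Take $N=1$, and let $t_{\rm end}$ be the first contact time, which we may assume has finite mean. Then $H\ge1$, so $\mathbb E\,t_{\rm end}\ge cK^n$ for small $r$. The route was drawn independently of the drone, so the same bound holds in the worst case over routes.

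If $r$ is not small, or if $n=0$, a stationary device on the boundary gives the required bound. Finally, $T_{\rm c}(\beta,0)\ge T_{\rm c}(\beta,r)$ for every $r>0$, so $T_{\rm c}(\beta,0)=\infty$ when $\beta>3$. ∎

### C. Proof of Theorem 2

*Upper bound.* We use [2, Theorem 2.1]. It concerns an average of $N$ convex $L$-smooth functions plus a $\mu$-strongly convex regularizer. For this objective, Katyusha reduces the expected optimality gap by a factor $\varepsilon$ with $O((N+\sqrt{N\kappa})\ln(1/\varepsilon))$ component gradients. Its analysis is dimension-free and applies in $\ell_2$.

Run it on the drone, with components $F_i-\frac\mu2\|w\|^2$ and regularizer $\frac\mu2\|w\|^2$. It is then zero-respecting. Obtain each gradient by repeating Algorithm 1 for the relevant device, in expected time at most $C(R/v)K^n$. Since $N\le\kappa$, the upper bound follows.

*Lower bound.* Take $R=v=1$. Choose $a\le28^{-n}/2$ so small that $2\le r^{-a}$ forces $r$ to be as small as required. For $n\ge1$, use the routes of Appendix B.

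For $n=0$, keep the same offsets, and let $x$ run straight back and forth between $(\pm\frac12,0)$ at speed $\beta>1$. Contacts with two different devices in one pass, at times $t,t'$, would give $(\beta-1)|t-t'|\le2r$ and $1/(4N)\le2r+|t-t'|$. This is impossible for small $r$, so again at most one device is contacted per pass. Passes last $1/\beta$, and no contact is possible before a constant time. Hence $H\le Ct_{\rm end}$.

Let $N'=\lfloor N/2\rfloor$, and split the model into blocks $z^1,\dots,z^{N'}\in\ell_2$. With the convention $z^j_0=1$, define
$$F_{2j-1}(w)=\frac\mu2\|w\|^2+\frac{L-\mu}4\sum_{k\ge0\text{ even}}(z^j_k-z^j_{k+1})^2.$$
Define $F_{2j}$ in the same way with odd $k$. A leftover device has loss $\frac\mu2\|w\|^2$. These losses satisfy III). The minimizer of $F$ has $z^j_k=e^{-\theta k}$, where
$$2\cosh\theta-2=\frac{2N}{\kappa-1},\qquad\text{so that }\theta\le2\sqrt{N/\kappa}.$$

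A device can extend the drone's coordinates only in its own block, and by at most one index. Further exchanges with it add nothing until its partner has been contacted. If $H_j$ passes contain a contact with pair $j$, then block $j$ of $\hat w$ therefore vanishes beyond index $H_j$. Since $\sum_jH_j\le H$, Jensen's inequality gives
$$\mathbb E\|\hat w-w^*\|^2\ge\frac{\|w^*\|^2}{N'}\sum_j\mathbb E\,e^{-2\theta H_j}\ge\|w^*\|^2e^{-2\theta\,\mathbb EH/N'}.$$
By strong convexity and smoothness, the accuracy requirement makes the left side at most $\kappa\varepsilon\|w^*\|^2\le\sqrt\varepsilon\,\|w^*\|^2$. Hence
$$\mathbb EH\ge\tfrac1{24}\sqrt{N\kappa}\,\ln(1/\varepsilon).$$
For $n=0$, combine this with $H\le Ct_{\rm end}$. For $n\ge1$, combine it with (12), absorbing the additive constant because $K$ is large. In both cases $\mathbb E\,t_{\rm end}\ge cK^n\sqrt{N\kappa}\ln(1/\varepsilon)$. ∎
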